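# The Critical Spectral Ratio for Streaming Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming principal component analysis seeks the leading eigenvector of a covariance matrix after one pass over vectors of $\mathbb R^d$. For arbitrary data in arbitrary order, Price and Xun asked how large the ratio $R$ of the two largest eigenvalues must be for nearly linear memory to suffice. The known bounds are a constant from below and $O(\log^2 d)$ from above. In this paper, we show that the answer is $(\log d)^{1+o(1)}$ for streams of polynomial length. We prove that every algorithm needs $d^2 2^{-O(R)}$ bits to reach a constant correlation with the eigenvector. Furthermore, we give an algorithm with $d\,\mathrm{polylog}\,d$ bits that succeeds once $R$ exceeds a constant times $\log d\,(\log\log d)^8$. Its squared error decays as $R^{-2}$, improving on the known rate $R^{-1}$.

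## I. Introduction

Principal component analysis is often applied to data that can be read only once and whose covariance matrix does not fit in memory. Online methods, beginning with Oja's rule [1], keep a few vectors and update them with each sample. They are well understood for independent and identically distributed samples [2], [3]; see [4] for a survey.

Less is known when the stream is arbitrary. Sketches such as Frequent Directions [5] have an error governed by the sum of the trailing eigenvalues. With nearly linear memory, their guarantee needs the spectral ratio $R=\lambda_1/\lambda_2$ to be nearly of order $d$. Price and Xun [6] showed that a variant of Oja's rule works on every stream of $n$ samples when $R\ge C\log n\log d$, with squared error $O(\log d/R)$. Kacham and Woodruff [7] weakened the requirement to $R\ge C\log^2 d$, and obtained stronger results for randomly ordered streams.

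The known lower bounds concern either special algorithms or high accuracy. Mergeable summaries need $R$ to be nearly of order $\sqrt d$ [6]. Oja's rule with a fixed step size can fail at $R=\Omega(\log d/\log\log d)$ [7]. For general algorithms, a squared error below $1/(CR^2)$ requires $\Omega(d^2/R^3)$ bits [6]. To the best of our knowledge, no earlier result excludes an algorithm with nearly linear memory whose error vanishes whenever $R\to\infty$.

This paper determines the critical ratio up to a power of $\log\log d$. We first show that $R=\Omega(\log d)$ is necessary for every algorithm with $d^{2-\delta}$ bits (cf. Section III). The proof follows the information that the memory holds about a vector shared by a chain of random subspaces. Random subspaces were used for streaming lower bounds in [8], and averages over subspheres for communication lower bounds in [9]. A geometric growth of information also underlies the query lower bound of [10].

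We then construct a randomized detector of the leading direction (cf. Section IV) and analyze the eigenvalues of its second moments (cf. Section V). One more multiplication by the stream turns detection into accurate estimation (cf. Section VI). Table I summarizes the results.

| | Earlier work | This paper | Section |
|---|---|---|---|
| Necessary ratio | unbounded [6] | $\Omega(\log d)$ | III |
| Sufficient ratio | $O(\log^2 d)$ [6], [7] | $O(\log d\,(\log\log d)^8)$ | IV–VI |
| Squared error | $O(\log d/R)$ [6] | $O(\log d\,(\log\log d)^8/R^2)$ | VI |

*Table I. Vanishing error with $d\,\mathrm{polylog}\,d$ bits, for arbitrary streams of polynomial length.*

## II. Streaming principal component analysis

### A. The model

A stream consists of vectors $x_0,\dots,x_{n-1}\in\mathbb Z^d$, not all zero, with entries bounded by $(nd)^{O(1)}$. It is arbitrary, but fixed before the algorithm draws its random bits. Let $X$ be the matrix with rows $x_t^\top$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A=X^\top X$.

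The algorithm knows $n$, $d$, the bound on the entries, and a lower bound $R$ on $\lambda_1/\lambda_2$. It reads each sample once and returns a unit vector. Its squared error is the squared sine of the angle between this vector and the leading eigenvector of $A$.

### Notation

For a set $K$ of instants, $P_K$ is the projection on the coordinates in $K$, and $A_K=X^\top P_KX$. We write $K<K'$ if every element of $K$ precedes every element of $K'$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or operator) norm and the Frobenius norm.

### B. Coefficients and features

Let $u$ be a unit vector such that
$$X=cu^\top+X_\perp,\qquad c=Xu,\qquad \|X_\perp\|\le1. \tag{1}$$
The leading eigenvector satisfies (1) once the stream is scaled so that $\lambda_2\le1$. The Gram matrix is then $G=XX^\top=cc^\top+H$, with $0\preceq H\preceq\mathrm{Id}$. We call $\mu(K)=\sum_{t\in K}c_t^2$ the *mass* of $K$. Write $f_\perp$ for the component of $f$ orthogonal to $u$, and define the cone
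$$\mathcal C=\{f:\ \|f_\perp\|\le|\langle f,u\rangle|\}.$$

For a feature $y=X^\top\alpha$, the quotient $\|y\|^2/\|\alpha\|^2$ is a Rayleigh quotient of $G$; see [11] for its use in comparing features with their coefficients. Here it certifies that $y$ is close to $u$.

**Lemma 1.** *Assume (1).*

1. *If $y=X^\top\alpha$ and $\|y\|^2\ge2\|\alpha\|^2$, then $y\in\mathcal C$.*
2. *If $f\in\mathcal C$ and $\langle f,u\rangle=1$, then*
$$|\langle A_Kf,u\rangle-\mu(K)|\le\sqrt{\mu(K)},\qquad \|(A_Kf)_\perp\|\le\sqrt{\mu(K)}+1.$$
*In particular, if $\mu(K)\ge9$, then $A_Kf\in\mathcal C$ and $\langle A_Kf,u\rangle\ge\mu(K)/2$.*

*Proof.* The first claim follows from $\|y_\perp\|=\|X_\perp^\top\alpha\|\le\|\alpha\|$. For the second, expand $A_Kf=(uc^\top+X_\perp^\top)P_K(c+X_\perp f_\perp)$. ∎

## III. A lower bound on the memory

### A. A chain of subspaces

Fix integers $a,q\ge2$ and $k$, with $m=ak\le d/q^2$. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^d$. Draw $E_1$ uniformly among the $m$-dimensional subspaces containing $\theta$. Then repeat two steps, each with fresh randomness:

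- $F_j$ is uniform among the $k$-dimensional subspaces of $E_j$ containing $\theta$.
- $E_{j+1}$ is uniform among the $m$-dimensional subspaces containing $F_j$.

The stream has $q$ blocks. Block $j$ is an orthonormal basis of $E_j$, chosen as a fixed measurable function of $E_j$. We round it to integers at the end of the section.

By rotation invariance, each triple $(\theta,F_j,E_j)$ and $(\theta,F_j,E_{j+1})$ is uniform among nested triples of these dimensions.

### B. Bounds on the eigenvalues

Since $A$ is the sum of the projections on the $E_j$, we have $A\theta=q\theta$. The other eigenvalues are small because each step keeps only a small fraction of the subspace.

We use two standard estimates [12, Lemma 5.3.2 and Theorem 7.7.1]. Let $T$ be a linear map on an $s$-dimensional space, and let $\Pi$ project on a uniform $r$-dimensional subspace. For absolute constants $C_1\ge1$ and $c_1>0$, with probability at least $1-4se^{-c_1r}$,
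$$\|T\Pi\|_F^2\le C_1\frac rs\|T\|_F^2,\qquad \|T\Pi\|^2\le C_1\frac{r\|T\|^2+\|T\|_F^2}{s}. \tag{2}$$
From now on, $a=\lceil8C_1\rceil$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. If $d$ is large and $k\ge\sqrt d+1$, then with probability at least $1/2$ the restriction of $A$ to $\theta^\perp$ has norm at most $C_0$.*

*Proof.* Let $\Pi_j$ project on $E_j\cap\theta^\perp$. Fix $i$, and for $j\ge i$ put
$$o_j=\|\Pi_i\Pi_j\|^2,\qquad e_j=\|\Pi_i\Pi_j\|_F^2/(m-1).$$
The range of $\Pi_{j+1}$ is the orthogonal sum of two subspaces. The first is uniform of dimension $k-1$ in the range of $\Pi_j$. The second is uniform of dimension $m-k$ in $F_j^\perp$. Applying (2) to each gives
$$o_{j+1}\le\frac{o_j}8+C_1e_j+\frac{4C_1m}d,\qquad e_{j+1}\le\frac{e_j}8+\frac{4C_1m}d.$$
By a union bound, these inequalities hold for all $i\le j<q$ with probability at least $1/2$.

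On this event, $o_{j+1}+8C_1e_{j+1}\le\frac14(o_j+8C_1e_j)+O(m/d)$. Since $o_i=e_i=1$ and $m/d\le q^{-2}$, we get
$$\|\Pi_i\Pi_j\|=O(2^{-|i-j|}+1/q).$$
The norm of $\sum_j\Pi_j$ equals that of the block matrix $(\Pi_i\Pi_j)_{i,j}$. It is therefore at most $\max_i\sum_j\|\Pi_i\Pi_j\|=O(1)$. ∎

### C. Bounds on the information

The main tool is an inequality of Busemann and Straus [13] and Grinberg [14]. The version for Borel sets is given in [15]. Let $\omega_r$ be the volume of the unit ball of $\mathbb R^r$.

**Theorem 3 (Busemann–Straus–Grinberg).** *Let $\Omega\subset\mathbb R^m$ be a bounded Borel set, and let $F$ be a uniform $k$-dimensional subspace, with $1\le k<m$. Then*
$$\mathbb E\left(\frac{\mathrm{vol}_k(\Omega\cap F)}{\omega_k}\right)^m\le\left(\frac{\mathrm{vol}_m(\Omega)}{\omega_m}\right)^k.$$

Let $\sigma$ and $\sigma_F$ be the uniform laws on the unit spheres of $\mathbb R^m$ and $F$. Let $\varphi\ge0$ be a bounded Borel function on the sphere. The star-shaped set with radial function $\varphi^{1/k}$ gives
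$$\mathbb E\Big(\int\varphi\,d\sigma_F\Big)^m\le\Big(\int\varphi^a\,d\sigma\Big)^k. \tag{3}$$
The usual duality between integral and entropy inequalities [16] turns (3) into a bound on mutual information, denoted by $\mathbb I$ and measured in nats.

**Lemma 4.** *Let $F$ be a uniform $k$-dimensional subspace of $\mathbb R^m$, with $m=ak$, and let $\theta$ be uniform on its unit sphere. Every finitely valued random variable $M$ satisfies*
$$\frac1a\,\mathbb I(\theta;M)\le\mathbb I(\theta;M\mid F)+\frac1m\,\mathbb I(F;M).$$

*Proof.* Let $\pi$ be the law of $(F,\theta)$ given a value of $M$ of positive probability. Its marginal $\pi_\theta$ has a bounded density with respect to $\sigma$, which we write as $\varphi^a$. Let $D$ denote relative entropy. Two applications of the Donsker–Varadhan inequality give
$$\begin{aligned}
\frac1aD(\pi_\theta\|\sigma)=\mathbb E_\pi\ln\varphi(\theta)
&\le\mathbb E_\pi D(\pi_{\theta|F}\|\sigma_F)+\mathbb E_\pi\ln\int\varphi\,d\sigma_F\\
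&\le\mathbb E_\pi D(\pi_{\theta|F}\|\sigma_F)+\frac1mD(\pi_F\|\mathrm{unif})+\frac1m\ln\mathbb E\Big(\int\varphi\,d\sigma_F\Big)^m.
\end{aligned}$$
The last term is nonpositive by (3). Averaging over $M$ proves the claim. ∎

It follows that one block can amplify the stored information by only a constant factor.

**Lemma 5.** *On the chain of subspaces, the output $\hat u$ of any one-pass algorithm with $B$ bits satisfies*
$$\mathbb E\langle\hat u,\theta\rangle^2\le\frac{4a^qB}{m^2}+\frac4m.$$

*Proof.* Condition on the random bits of the algorithm. Let $M_j$ be its memory after block $j$, and put $\iota_j=\mathbb I(\theta;M_j\mid E_j)$. Then $\iota_1=0$.

Given $F_j$, the vector $\theta$ is independent of $E_j$. Given $(\theta,E_j)$, the subspace $F_j$ is independent of $M_j$. Hence
$$\mathbb I(\theta;M_j\mid F_j)\le\mathbb I(\theta;M_j\mid F_j,E_j)\le\mathbb I(\theta,F_j;M_j\mid E_j)=\iota_j.$$
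Given $F_j$, the subspace $E_{j+1}$ is independent of $(\theta,M_j)$. Thus $\mathbb I(\theta;M_j\mid F_j,E_{j+1})\le\iota_j$ as well.

Now apply Lemma 4 inside $E_{j+1}$. The state $M_{j+1}$ is a function of $(M_j,E_{j+1})$, and $M_j$ has entropy at most $B$. Therefore
$$\iota_{j+1}\le\mathbb I(\theta;M_j\mid E_{j+1})\le a(\iota_j+B/m),$$
and so $\iota_q\le a^qB/m$.

For a fixed unit vector $v$ and $\theta$ uniform on the sphere of $E_q$, comparison with Gaussian moments gives $\mathbb E\exp(m\langle v,\theta\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality then yields $\frac m4\mathbb E\langle\hat u,\theta\rangle^2\le\iota_q+1$. ∎

### D. Memory versus spectral ratio

**Theorem 6 (Lower bound).** *There is an absolute constant $C$ with the following property. For every $d\ge2$, every $R\ge2$ and every randomized one-pass algorithm with $B$ bits, there is a stream with $\lambda_1/\lambda_2\ge R$ whose leading eigenvector $u$ satisfies*
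$$\mathbb E\langle\hat u,u\rangle^2\le C^R\,\frac{B+d}{d^2}.$$
*The stream has at most $d$ vectors, with integer entries bounded by $d^2$.*

*Proof.* The bound is trivial if $C^R\ge d$, so we may assume that $d$ is large and $R\le\log d$. Take $q=\lceil3C_0R\rceil$ and $k=\lfloor d/(aq^2)\rfloor$. Then Lemma 2 applies, and $m\ge d/(2q^2)$.

Multiply the stream by $d^2$ and round its entries. Rounding can be regarded as part of the algorithm, so Lemma 5 gives
$$\mathbb E\langle\hat u,\theta\rangle^2\le16q^4a^q(B+d)/d^2.$$
After undoing the scaling, rounding changes $X$ by at most $1/(2d)$ in norm, and hence $A$ by at most $2\sqrt q/d$.

On the event of Lemma 2, the rounded stream has ratio at least $(q-1)/(C_0+1)\ge R$. By the Davis–Kahan theorem, its leading eigenvector is within $O(1/d)$ of $\pm\theta$. Conditioning on this event at most doubles the expectation above, so some stream in the event satisfies the claim. ∎

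## IV. A multiscale detector

The coefficients of Oja's iterate obey a recursion driven by the strictly lower triangular part of $G$. Triangular truncation can increase the norm of a matrix by a logarithmic factor [17]. To avoid paying this factor at every step, we cut the triangle into rectangles and give each one an independent Gaussian multiplier.

Let $L=2^\ell$ be the least power of two with $2^L\ge nd$, and put
$$N=2^L,\qquad\kappa=2(\ell+1),\qquad\Lambda=L\ell^8.$$
Pad the stream with zeros to length $N$. We assume that $L$ exceeds an absolute constant, since otherwise the whole stream can be stored.

### A. Families of rectangles

A dyadic interval of height $h$ is a set $[i2^h,(i+1)2^h)\subset[0,N)$ of integers. Let $g\in\{1,2,4,\dots,L\}$. Split every dyadic interval whose height is a positive multiple of $g$ into $2^g$ equal intervals $Q_1<\dots<Q_{2^g}$. This defines two families of rectangles $I\times J$:
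$$(Q_1\cup\dots\cup Q_{i-1})\times Q_i\quad(i>1),\qquad\qquad Q_i\times(Q_{i+1}\cup\dots\cup Q_{2^g})\quad(i<2^g).$$
There are $\kappa$ families in all, and sums over rectangles count them with multiplicity. Each family has three properties:

- Its $N-1$ rectangles partition $\{(s,t):s<t\}$.
- Any two of its left sides are nested or disjoint.
- Each side is a disjoint union of at most $L$ dyadic intervals.

Let $\mathcal L(t)$ be the list of left sides $I$ of all rectangles $I\times J$ with $t\in J$. Within each family, these left sides partition $[0,t)$.

Taken together, the families capture a large share of any distribution of mass. The proof decomposes heights dyadically, a device that also appears in algorithms for the private interior point problem [18].

**Lemma 7 (Covering).** *If $U<V$ are sets of positive mass, then some rectangle $I\times J$ satisfies*
$$\mu(U\cap I)\ge\frac{\mu(U)}{2\ell},\qquad\mu(V\cap J)\ge\frac{\mu(V)}{2\ell}.$$

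*Proof.* Let $b=\min V$, and let $\mathrm{ht}(s)$ be the height of the smallest dyadic interval containing $s$ and $b$. If $s<b\le t$, then $\mathrm{ht}(s)\ne\mathrm{ht}(t)$. Choose $\mu$-medians $h_U$ and $h_V$ of $\mathrm{ht}$, attained on $U$ and $V$ respectively. They are distinct.

Suppose that $h_U>h_V$. The range $(h_V,L]$ is a union of at most $\ell$ ranges $(h,h+g]$, where $g$ is a power of two dividing $h$. One of them contains the heights of at least a fraction $1/(2\ell)$ of the mass of $U$.

Split the dyadic interval of height $h+g$ containing $b$ into $2^g$ parts, and let $Q_i$ be the part containing $b$. The selected points of $U$ lie in $Q_1\cup\dots\cup Q_{i-1}$. Since $h\ge h_V$, at least half the mass of $V$ lies in $Q_i$.

If $h_V>h_U$, exchange the roles of $U$ and $V$ and use a rectangle of the second kind. ∎

### B. The algorithm

A *run* consists of $\ell$ stages, all operating during the same pass. Stage $i$ has $q_i=\max(\ell,L/2^i)$ layers. It receives vectors $v_t\in\mathbb R^d$, where $v_t$ is known before $x_t$ is read. The first stage receives $v_t=v$ for all $t$, with $v\sim\mathcal N(0,\mathrm{Id}/d)$.

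Below, all variables $\gamma$ and $\gamma'$ are independent standard Gaussians, and $Q$ ranges over the dyadic intervals. A stage with $q$ layers defines coefficient vectors $\alpha^{(0)},\dots,\alpha^{(q-1)}\in\mathbb R^N$ by
$$\alpha^{(0)}=\sum_Q\gamma_QP_QXv_{\min Q},\qquad\alpha^{(j+1)}=\sum_{I\times J}\gamma_{j,I,J}\,P_JGP_I\,\alpha^{(j)}. \tag{4}$$
Its features are $y^{(j)}_I=X^\top P_I\alpha^{(j)}$. It passes to the next stage the vectors
$$v'_t=\sum_{j<q}\ \sum_{Q\subset[0,t)}\frac{\gamma'_{j,Q}\;y^{(j)}_Q}{\big(1+\|P_{[0,\max Q]}\alpha^{(j)}\|^2\big)^{1/2}}. \tag{5}$$

The *detector* executes $16L^3$ independent runs. It stops at instant $t$ in either of two cases:

- **Case 1:** $\|x_t\|^2\ge2$. It returns $x_t$.
- **Case 2:** in some layer of some run, a left side $I$ ending at $t$ satisfies
$$\frac{\|y_I^{(j)}\|^2}{1/N+\|P_I\alpha^{(j)}\|^2}\ge3. \tag{6}$$
It returns $y_I^{(j)}$.

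Under (1), Lemma 1 shows that the returned vector lies in $\mathcal C$.

The coefficient vectors need not be stored, because
$$\alpha_t^{(j+1)}=\sum_{I\times J:\ t\in J}\gamma_{j,I,J}\langle x_t,y_I^{(j)}\rangle.$$
Over all values of $g$, an instant belongs to fewer than $2L$ split intervals. For each of them, with current part $Q_i$, a layer keeps three vectors:

- the running feature of $Q_i$;
- the feature of $Q_1\cup\dots\cup Q_{i-1}$;
- the sum of the features of $Q_1,\dots,Q_{i-1}$, weighted by their multipliers.

It also keeps the current multipliers and the corresponding squared coefficient norms. Each stage keeps $L+1$ vectors $v_{\min Q}$ and the running sum (5). Since $\sum_iq_i\le2L$, a run stores $O(dL^2)$ numbers.

## V. An eigenvalue analysis of the detector

Fix a stage and condition on its input. For a symmetric matrix $T$, define
$$\Phi_T(S)=\sum_{I\times J}P_JTP_I\,S\,P_ITP_J.$$
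By (4), the second moments $S_j=\mathbb E\,\alpha^{(j)}\alpha^{(j)\top}$ satisfy
$$S_0=\sum_QP_QXv_{\min Q}v_{\min Q}^\top X^\top P_Q,\qquad S_{j+1}=\Phi_G(S_j). \tag{7}$$
We use (7) to define $S_q$ as well. The analysis shows that these matrices grow faster than $H$ alone allows.

### A. Growth due to the trailing eigenvalues

Let $S\succeq0$ have eigenvalues $s_1\ge\dots\ge s_N$, and put $s_{N+1}=0$. For $p>1$, consider the Lorentz norm
$$\nu_p(S)=\sum_{k=1}^N(s_k-s_{k+1})\,k^{1-1/p}.$$
By concavity of $k^{1-1/p}$, it is a nonnegative combination of the sums $s_1+\dots+s_k$. It is therefore monotone and subadditive, and it does not increase under compression. Moreover,
$$\|S\|\le\nu_p(S)\le\operatorname{tr}S\le N^{1/p}\nu_p(S),\qquad\nu_p(S)\le\|S\|^{1/p}(\operatorname{tr}S)^{1-1/p}, \tag{8}$$
where the last bound is Jensen's inequality.

The next proof uses Cuculescu's construction [19], summed over levels as in noncommutative maximal inequalities [20].

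**Lemma 8.** *If $\|H\|\le1$ and $p\ge\ell$, then $\nu_p(\Phi_H(S))\le300\,\kappa p^2\,\nu_p(S)$ for all $S\succeq0$.*

*Proof.* We have $S=\sum_k(s_k-s_{k+1})\Pi_k$, where $\Pi_k$ is a projection of rank $k$. It thus suffices to treat one projection $\Pi$ of rank $k$ and one family of rectangles, and to prove the bound $300p^2k^{1-1/p}$.

Fix an integer $r\ge1$, and process the left sides $I$ in order of increasing size. Consider the vectors supported on $I$ that are orthogonal to all vectors selected for smaller left sides inside $I$. Compress $\Pi$ to this subspace, and select orthonormal eigenvectors for all its eigenvalues above $2^{-r}$.

Left sides are nested or disjoint, so all vectors selected at level $r$ are orthonormal. Since $\operatorname{tr}\Pi=k$, there are at most $2^rk$ of them.

Let $E_{r,I}$ project on the span of the vectors selected at levels $1,\dots,r$ for left sides contained in $I$, and put $E_{0,I}=0$. If $z$ is supported on $I$ and $E_{r,I}z=0$, then $\|\Pi z\|^2\le2^{-r}\|z\|^2$. Decomposing along the increments $E_{r,I}-E_{r-1,I}$ gives, for every $z$ supported on $I$,
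$$\|\Pi z\|\le\sum_{r\ge1}2^{(1-r)/2}\|E_{r,I}z\|.$$
Since $\sum_{r\ge1}2^{-r/(2p)}\le3p$, the Cauchy–Schwarz inequality yields
$$P_I\Pi P_I\preceq6p\sum_{r\ge1}2^{r/(2p)-r}E_{r,I}. \tag{9}$$
It remains to bound $B_r=\sum_{I\times J}P_JHE_{r,I}HP_J$, with the sum taken over the family.

*The trace.* The projections $E_{r,I}$ increase with $I$, and their ranges together span at most $2^{r+1}k$ dimensions. By extending bases from smaller to larger left sides, choose one orthonormal basis of this span such that each range is spanned by part of it. For a basis vector $e$, the rectangles with $E_{r,I}e=e$ have a common point in their left sides. Their right sides are therefore disjoint, and $e$ contributes at most $\|He\|^2\le1$. Hence $\operatorname{tr}B_r\le2^{r+1}k$.

*The norm.* Split each $J$ into at most $L$ dyadic intervals. The rectangles whose right sides contain a given $Q$ have disjoint left sides. Thus, for every $z$,
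$$z^\top B_rz\le\sum_{I\times J}\|P_IHP_Jz\|^2\le L\sum_Q\|HP_Qz\|^2\le2L^2\|z\|^2.$$

By (8) and $p\ge\ell$, we obtain $\nu_p(B_r)\le16\cdot2^{r-r/p}k^{1-1/p}$. Together with (9), this bounds the contribution of the family by
$$96p\sum_{r\ge1}2^{-r/(2p)}k^{1-1/p}\le288p^2k^{1-1/p}.\qquad∎$$

### B. Growth due to the leading direction

In this subsection and the next, assume (1) and
$$c_t^2<2\ \text{ for all }t,\qquad\Lambda\le\|c\|^2\le2\Lambda. \tag{10}$$
In particular, $\|A\|=\|G\|\le L^2$.

Cut the stream greedily into $\ell$ consecutive segments, each of mass at least $\Lambda/(2\ell)$. We associate segment $i$ with stage $i$, and let $\tau_i$ be the first instant after it.

Write $q=q_i$. Inside segment $i$, choose an interval of mass at least $\Lambda/(8\ell)$, followed by intervals $V_1<\dots<V_q$, each of mass at least $\Lambda/(8\ell q)$. The first interval is a union of at most $2L$ dyadic intervals. One of them, denoted $W_i$, has mass at least $\ell^7/16$.

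Apply Lemma 7 to $(W_i,V_1)$ to get $I_1\times J_1$. Then apply it successively to $(V_j\cap J_j,V_{j+1})$ to get $I_{j+1}\times J_{j+1}$. Put
$$K_0=W_i\cap I_1,\qquad K_j=J_j\cap I_{j+1}\quad(0<j<q),\qquad K_q=V_q\cap J_q.$$
Then $\mu(K_0)\ge9$, and $\mu(K_j)\ge L\ell^5/(32q)\ge9$ for $j\ge1$. By Lemma 1, the vector $f_i=A_{K_0}A_{K_1}\cdots A_{K_q}u$ satisfies
$$f_i\in\mathcal C,\qquad\langle f_i,u\rangle\ge\Big(\frac{L\ell^5}{64q}\Big)^q. \tag{11}$$

Both $W_i$ and $f_i$ are nonrandom. We say that stage $i$ is *ready* if its input satisfies
$$\operatorname{tr}S_0\le L^{11},\qquad|\langle f_i,v_{\min W_i}\rangle|\ge2^{-14q_i}\langle f_i,u\rangle. \tag{12}$$

For this stage, take $p=L\ell/q$, so that $p\ge\ell$ and $N^{1/p}=2^{q/\ell}$. Define
$$S_{j,t}=P_{[0,t)}S_jP_{[0,t)},\qquad b_j(t)=1+\nu_p(S_{j,t}),\qquad h_j(t)=\sum_{I\in\mathcal L(t)}c^\top P_IS_jP_Ic.$$
Thus $h_j(t)$ is the expectation of $\sum_{I\in\mathcal L(t)}\langle u,y_I^{(j)}\rangle^2$.

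**Lemma 9.** *If stage $i$ is ready, then $h_j(t)\ge16\kappa\,b_j(t)$ for some $j<q$ and $t<\tau_i$.*

*Proof.* Suppose the contrary. We have $\Phi_G(S)\preceq2\Phi_H(S)+2\Phi_{cc^\top}(S)$. A rectangle whose right side meets $[0,t)$ has its left side inside $[0,t)$. Also, the compression of $\Phi_{cc^\top}(S_j)$ to $[0,t)$ has trace $\sum_{s<t}c_s^2h_j(s)$. Lemma 8 and (8) therefore give, for $t\le\tau_i$,
$$b_{j+1}(t)\le600\kappa p^2\,b_j(t)+32\kappa\sum_{s<t}c_s^2\,b_j(s).$$

Put $\psi(t)=\exp\big(q\,\mu([0,t))/(2\Lambda)\big)$. Comparison with an integral shows that $\sum_{s<t}c_s^2\psi(s)\le(2\Lambda/q)\psi(t)$. By induction on $j$,
$$b_j(t)\le2L^{11}\big(600\kappa p^2+64\kappa\Lambda/q\big)^j\psi(t).$$
Since $q\le L$ and $\psi\le e^q$, there is an absolute constant $C_2$ such that
$$b_q(\tau_i)\le2L^{11}\big(C_2\ell^9L^2/q^2\big)^q. \tag{13}$$

For a lower bound, keep only the term $Q=W_i$ in (7), followed by the rectangles $I_j\times J_j$. This gives $S_q\succeq\zeta\zeta^\top$, where
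$$\zeta=P_{J_q}XA_{K_{q-1}}\cdots A_{K_0}v_{\min W_i}.$$
The vector $P_{K_q}c$ is supported in $[0,\tau_i)$ and has squared norm at most $L^2$. Its inner product with $\zeta$ is $\langle f_i,v_{\min W_i}\rangle$. By (11) and (12),
$$b_q(\tau_i)\ge\|S_{q,\tau_i}\|\ge L^{-2}\,2^{-28q}\Big(\frac{L\ell^5}{64q}\Big)^{2q}. \tag{14}$$
Since $L\le2^q$, inequalities (13) and (14) bound $\ell$ by an absolute constant. This is a contradiction for large $L$. ∎

### C. From one stage to the next

The following standard estimate converts second moments into probabilities. Its proof is given in Appendix A.

**Lemma 10.** *Let $Y$ be the squared Euclidean norm of a nonzero multilinear function of at most $q$ independent standard Gaussian vectors. Then $\mathbb EY^2\le3^q(\mathbb EY)^2$, and $\Pr(Y\le\delta^416^{-q}\,\mathbb EY)\le\delta$ for every $\delta>0$.*

**Lemma 11.** *The last stage of a run is ready with probability at least $1/2$.*

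*Proof.* We first show that $\mathbb E\operatorname{tr}S_0\le L^{10}$ at every stage, with the expectation taken over the whole run. At the first stage, it is at most $(L+1)\|A\|$.

Suppose that the bound holds at some stage. There are fewer than $\kappa N$ rectangles, so $\operatorname{tr}\Phi_G(S)\le N^2\operatorname{tr}S$. Since $j<L/2$, Jensen's inequality gives $\mathbb E\ln(1+\|\alpha^{(j)}\|^2)\le L^2$.

Given the coefficients, $v'_t$ is Gaussian and its covariance increases with $t$. Summing (5) one height at a time bounds the trace of the final covariance by
$$(L+1)\|A\|\sum_{j<q}\ln(1+\|\alpha^{(j)}\|^2).$$
Since $\sum_QA_Q=(L+1)A$, the next stage has
$$\mathbb E\operatorname{tr}S_0\le(L+1)^2\|A\|^2\,qL^2\le L^{10}.$$
By Markov's inequality, the first condition in (12) fails at a given stage with probability at most $1/L$.

We turn to the second condition. At the first stage, with probability at least $1-1/L$,
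$$|\langle f_1,v\rangle|\ge\|f_1\|/(L\sqrt d)\ge2^{-2q_1}\langle f_1,u\rangle.$$

Now condition on an input for which stage $i<\ell$ is ready, and take $(j,t)$ from Lemma 9. Put $f=f_{i+1}/\langle f_{i+1},u\rangle$ and
$$Y=\sum_{I\in\mathcal L(t)}\langle f,y_I^{(j)}\rangle^2,\qquad Z=1+\|P_{[0,t)}\alpha^{(j)}\|^2.$$
Since $f\in\mathcal C$, we have $\|Xf_\perp\|\le1$. Therefore
$$\sum_{I\in\mathcal L(t)}\mathbb E\langle f_\perp,y_I^{(j)}\rangle^2\le\kappa\|S_{j,t}\|\le h_j(t)/16.$$
The triangle inequality and (8) give $\mathbb EY\ge h_j(t)/4\ge\kappa2^{-q}\,\mathbb EZ$. By Lemma 10 and Markov's inequality, with probability at least $1-2/L$,
$$Y/Z\ge\kappa L^{-5}2^{-5q}.$$

Let $s=\min W_{i+1}$, so that $s\ge t$. Splitting each left side into dyadic intervals gives
$$Y\le\kappa L\sum_{Q\subset[0,t)}\langle f,y_Q^{(j)}\rangle^2.$$
By (5), given the coefficients, $\langle f,v'_s\rangle$ is a centered Gaussian of variance at least $Y/(\kappa LZ)$. Thus, with probability at least $1-3/L$,
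$$|\langle f,v'_s\rangle|\ge L^{-4}2^{-5q/2}\ge2^{-7q}\ge2^{-14q_{i+1}}.$$
Summing over the stages, the total failure probability is at most $4\ell/L\le1/2$. ∎

### D. Detection

**Theorem 12 (Detection).** *Assume (1), and let $t^*$ be the first instant with $\mu([0,t^*])\ge\Lambda$. With probability at least $1-N^{-2}$, the detector stops by instant $t^*$ and returns a nonzero vector of $\mathcal C$.*

*Proof.* If $c_t^2\ge2$ for some $t\le t^*$, then Case 1 applies. Otherwise, replace all samples after $t^*$ by zero. This leaves the detector unchanged up to $t^*$, and (10) holds with all segments inside $[0,t^*]$. We analyze the runs as if they never stopped.

Consider a run whose last stage is ready, and take $(j,t)$ from Lemma 9. Here $q=\ell$ and $N^{1/p}=2$. Define $Y$ and $Z$ as in the preceding proof, with $u$ in place of $f$. Then $\mathbb EY=h_j(t)\ge8\kappa\,\mathbb EZ$. By Lemma 10,
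$$\tfrac12\mathbb EY\le\mathbb E(Y-4\kappa Z)\le\mathbb E\big[Y\mathbf 1_{Y>4\kappa Z}\big]\le3^{\ell/2}\,\mathbb EY\,\sqrt{\Pr(Y>4\kappa Z)}.$$
Hence $Y>4\kappa Z$ with probability at least $1/(4L^2)$. On the other hand,
$$\sum_{I\in\mathcal L(t)}\big(1/N+\|P_I\alpha^{(j)}\|^2\big)\le\kappa Z.$$
So when $Y>4\kappa Z$, the quotient in (6) exceeds $4$ for some $I\subset[0,t)$.

By Lemma 11, each run succeeds with probability at least $1/(8L^2)$. All $16L^3$ runs fail with probability at most $e^{-2L}\le N^{-2}$. ∎

## VI. From detection to estimation

Detection uses a mass of only about $\Lambda$. The rest of the stream provides one step of the power method.

**Theorem 13 (Upper bound).** *Let $72\Lambda\le R\le(nd)^{O(1)}$, where $\Lambda=\Theta\big(\log(nd)(\log\log(nd))^8\big)$ is defined in Section IV. There is a one-pass algorithm with $d\,(\log nd)^{O(1)}$ bits that, on every stream with $\lambda_1/\lambda_2\ge R$, has squared error at most*
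$$600\,\Lambda/R^2$$
*with probability at least $1-1/(nd)$.*

*Proof.* Since $1\le\lambda_1\le(nd)^{O(1)}$, a set of $O(L)$ powers of four covers all possible intervals $[\lambda_1/R,9\lambda_1/R]$. For each such power $\rho$, run the detector on $X/\sqrt\rho$. If it returns $y$ at instant $t$, accumulate
$$z_\rho=\sum_{s\ge t}x_s\langle x_s,y\rangle/\|y\|.$$
If it never stops, put $z_\rho=0$. In all cases, $\|z_\rho\|\le\lambda_1$.

Call $\rho$ *suitable* if it lies in $[\lambda_1/R,9\lambda_1/R]$. There are one or two suitable values. For each of them, the leading eigenvector $u$ satisfies (1) for the scaled stream, and $\lambda_1/\rho\ge R/9\ge8\Lambda$. By Theorem 12, with probability at least $1-2N^{-2}$, every suitable detector returns some $y\in\mathcal C$ at an instant $t$ with scaled mass $\mu([0,t))<\Lambda$.

Put $\beta=|\langle y,u\rangle|/\|y\|\ge1/\sqrt2$. We have $z_\rho=(A-A_{[0,t)})y/\|y\|$ and $Au=\lambda_1u$. Lemma 1 gives
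$$\frac{|\langle z_\rho,u\rangle|}\rho\ge\beta\Big(\frac{\lambda_1}\rho-\Lambda-\sqrt\Lambda\Big)\ge\frac{3\beta\lambda_1}{4\rho},\qquad\frac{\|(z_\rho)_\perp\|}\rho\le\beta(\sqrt\Lambda+2)\le2\beta\sqrt\Lambda.$$
Thus every suitable $z_\rho$ has squared error at most $576\Lambda/R^2$ and norm at least $0.53\lambda_1$.

The estimate $\hat\lambda=\max_\rho\|z_\rho\|$ therefore lies in $[0.53\lambda_1,\lambda_1]$. The power of four in $[2\hat\lambda/R,8\hat\lambda/R)$ is suitable, and the algorithm returns the corresponding normalized $z_\rho$.

The algorithm stores $dL^{O(1)}$ numbers. Appendix B shows that $O(L^3)$ bits per number suffice. ∎

Theorems 6 and 13 together locate the critical ratio.

**Corollary 14 (Critical ratio).** *Consider streams of length $d^{O(1)}$, and fix $\delta\in(0,1)$.*

- *For an absolute constant $c_0>0$ and $R=c_0\delta\log d$, every algorithm with $d^{2-\delta}$ bits has expected squared correlation $O(d^{-\delta/2})$ with the leading eigenvector on some stream of ratio at least $R$.*
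- *For some $R=O(\log d\,(\log\log d)^8)$, an algorithm with $d\,\mathrm{polylog}\,d$ bits has error $o(1)$ with high probability on every stream of ratio at least $R$.*

## VII. Final remarks

The critical spectral ratio for one-pass principal component analysis is $(\log d)^{1+o(1)}$ throughout the range of memory from $d\,\mathrm{polylog}\,d$ to $d^{2-\delta}$. Above it, the squared error in Theorem 13 is within a factor $(\log d)^{1+o(1)}$ of the $R^{-2}$ barrier of [6], wherever that barrier applies.

The upper bound is asymptotic: its constants are large, and the exponent $8$ has not been optimized. We do not know whether the iterated logarithms can be removed. It also remains to treat several leading components, and streams chosen in response to the algorithm's random choices.

## Appendix A. Gaussian multilinear forms

We prove Lemma 10. Let $g_1,\dots,g_r$ be the Gaussian vectors, with $r\le q$, and put $Y_i=\mathbb E[Y\mid g_1,\dots,g_i]$. Given the earlier vectors, $Y_i$ is a positive semidefinite quadratic form in $g_i$, with trace $Y_{i-1}$. Hence $Y_i>0$ almost surely, and $Y_i/Y_{i-1}$ is conditionally a convex combination of squared standard Gaussians.

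For $s=2$ and $s=-1/4$, the function $x\mapsto x^s$ is convex. With $\xi$ a standard Gaussian, successive conditioning gives
$$\mathbb E(Y/\mathbb EY)^s\le\big(\mathbb E|\xi|^{2s}\big)^r.$$
The first claim follows from $\mathbb E\xi^4=3$. The second follows from $\mathbb E|\xi|^{-1/2}<2$ and Markov's inequality.

## Appendix B. Finite precision

Couple the algorithm with its exact version. With probability at least $1-N^{-2}$, all Gaussian variables have absolute value at most $N$. The scaled samples have entries of size at most $N^{O(1)}$.

Each coefficient is then a sum of $N^{O(1)}$ terms. Each term is an input entry or a coefficient of the preceding layer, multiplied by a factor of size at most $N^{O(1)}$. The normalized vectors (5) have size at most $N^{O(1)}$, so all stored numbers have size at most $N^{O(L)}$.

The denominators in (5) and (6) are at least $1/N$, and a returned vector has squared norm at least $2/N$. Thus each stage amplifies absolute errors by at most $N^{O(L)}$, and the whole computation amplifies them by at most $2^{O(L^2\ell)}$. With $O(L^3)$ bits per number, all errors are below $2^{-L^2}$.

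The rounded test (6) therefore accepts whenever the exact quotient exceeds $4$, and only when it is at least $2$. These are the two properties used in Theorem 12 and Lemma 1. The remaining errors are absorbed by the slack in the definition of suitable values and in the constant $600$.
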